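\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bfe}{\mathbf{e}}

\begin{document}

\title{\bf The Worst-Case Turnpike Exponent of Single-Input Linear-Quadratic Problems with Regime Switching Is Doubly Exponentially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Mei, Wang and Yong proved an exponential turnpike estimate, with an unspecified exponent, for stabilizable stochastic linear-quadratic problems with regime switching and positive definite cost. We determine how small this exponent can be. Consider all such problems with a scalar control, $n\ge11$ state variables, $m_0\ge2$ regimes and rational data of height at most $H$, where $H$ exceeds an absolute constant and zero transition rates are allowed. The least value of the best exponent lies between $H^{-2^{c_0nm_0}}$ and $H^{-2^{nm_0/300}}$, with $c_0$ absolute. The examples are switched chains of integrators without Brownian noise. With two regimes, both transition rates equal one, and the exponent is already doubly exponentially small in $n$. In contrast, it is at worst singly exponentially small if the problem is deterministic or the uncontrolled system is stable.

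\medskip
\noindent{\bf Keywords.} Turnpike property, regime switching, linear-quadratic control, Riccati equation, stabilizability, peaking, lower bound.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93E15, 93E20.

\section{Introduction}

Fix a complete probability space carrying a scalar Brownian motion $W(\cdot)$ and an independent Markov chain $\alpha(\cdot)$. The chain lives on a set $\cM$ of $m_0$ regimes and has generator $(\lambda_{ij})$, with $\lambda_{ij}\ge0$ for $i\ne j$. The state $X(s)\in\R^n$ and the control $u(s)\in\R^m$ are linked by
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX=\big\{A(\alpha)X+B(\alpha)u\big\}ds+\big\{C(\alpha)X+D(\alpha)u\big\}dW,\qquad s\ge t,\\
&X(t)=x,\quad\alpha(t)=i.
\end{aligned}\right.
\end{equation}
For $t<T\le\infty$, a control is {\it admissible} if it is progressively measurable for the augmented filtration $(\mathscr F_s)$ of $(W,\alpha)$ and $\E\int_t^T(|X|^2+|u|^2)ds<\infty$. Its cost is
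\begin{equation}\label{cost}
\begin{aligned}
&J_T(t,x,i;u)=\E\int_t^Tg(X,\alpha,u)ds,\\
&g(x,i,u)=\langle Q(i)x,x\rangle+2\langle S(i)x,u\rangle+\langle R(i)u,u\rangle.
\end{aligned}
\end{equation}
A map $\Theta:\cM\to\R^{m\times n}$ is a {\it stabilizer} if the feedback $u=\Theta(\alpha)X$ is admissible on $[0,\infty)$ for all $(x,i)$. We work under two hypotheses.

\medskip
{\bf(H1)} A stabilizer exists.

\smallskip
{\bf(H2)} For each $i\in\cM$, the quadratic form $g(\cdot\,,i,\cdot)$ is positive definite.

\medskip
{\bf Problem (LQ)$_{t,T}$.} Given $(x,i)$, minimize $J_T(t,x,i;u)$ over the admissible controls.

\medskip
Let $(\bar X_T,\bar u_T)$ and $(\bar X_\infty,\bar u_\infty)$ be the optimal pairs on $[t,T]$ and $[t,\infty)$, started from $x_T$ and $x_\infty$ in the same regime. Mei--Wang--Yong \cite[Lemma 4.1 and Theorem 4.2]{MWY} proved that, for some $K,\delta>0$ and all $t\le s\le T$,
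\begin{equation}\label{TP}
\begin{aligned}
&\E\big(|\bar X_T(s)-\bar X_\infty(s)|^2+|\bar u_T(s)-\bar u_\infty(s)|^2\big)\\
&\qquad\le Ke^{-\delta(s-t)}\big(|x_T-x_\infty|^2+e^{-2\delta(T-s)}|x_T|^2\big).
\end{aligned}
\end{equation}
Their main tool is the following estimate for the solutions of the Riccati equations:
\begin{equation}\label{RC}
0\le P_\infty(i)-P_T(t,i)\le Ke^{-\delta(T-t)}I.
\end{equation}
These estimates are informative on horizons longer than $1/\delta$. We ask how large an exponent $\delta$ any improvement of them could guarantee.

Define the {\it turnpike exponent} $\delta^*$ of a problem as the supremum of the $\delta$ for which \eqref{TP} holds with some $K$. Rescaling time changes $\delta^*$, so the size of the data has to be fixed. We say that a family of rational matrices has {\it height} at most $H$ if, for some integer $1\le q\le H$, multiplication by $q$ turns all entries into integers of modulus at most $H$. Put
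\[
\Delta(n,m_0,H)=\min\delta^*,
\]
where the minimum is over the problems with $m=1$ that satisfy (H1)--(H2) and whose data $A,B,C,D,Q,S,R,(\lambda_{ij})$ have height at most $H$.

For deterministic problems, turnpike exponents are governed by the spectrum of a Hamiltonian matrix; see Tr\'elat--Zuazua \cite{TZ}. The continuous-time stochastic theory was started by Sun--Wang--Yong \cite{SWY}. It has since been extended to regime switching \cite{MWY,MWY2}, to Riccati equations with terminal weights \cite{LMZ}, and to indefinite costs \cite{HLWX}. The exponents in these works are unspecified or depend on the solution of the algebraic Riccati equation. The closest quantitative result we know is that of Tsiamis--Ziemann--Morari--Matni--Pappas \cite{TZMMP}. They show that, in discrete time and without switching, this solution can grow exponentially with the dimension.

Doubly exponential behavior is known in other settings. It occurs in Khachiyan's example in semidefinite programming (see \cite{PT}) and in value iteration for concurrent reachability games \cite{HIM}. Recently, rational static {\it output} feedbacks were shown to require superpolynomially many bits in some cases \cite{ACNT,Liu}. These constructions do not concern Problem (LQ)$_{t,T}$, in which the whole state is observed.

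Our main result is that, for absolute constants $c_0$ and $H_0$,
\begin{equation}\label{main}
H^{-2^{c_0nm_0}}\le\Delta(n,m_0,H)\le H^{-2^{nm_0/300}},\qquad n\ge11,\quad m_0\ge2,\quad H\ge H_0.
\end{equation}
Thus the dimension and the number of regimes enter the top exponent through their product. The two-regime examples have $\lambda_{ij}=1$ for $i\ne j$. With more regimes the chain runs around a cycle, so some rates vanish, whereas \cite{MWY} takes all rates positive.

Two further findings accompany \eqref{main}. First, the slowness is not only asymptotic. In our examples an optimal state starting at distance one from the origin stays at essentially that distance or more for all horizons up to a doubly exponential one, apart from a singly exponential terminal layer. Second, the exponent is at worst singly exponentially small if the problem is deterministic or if $\Theta=0$ is a stabilizer. In \cite{MWY}, (H1) is reduced to the latter case by a preliminary feedback. Quantitatively this reduction costs a full exponential, and in our examples every stabilizer has doubly exponential norm.

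Section \ref{sec:pre} collects standard facts and two elementary lemmas. Section \ref{sec:upper} bounds $K$ and $1/\delta$ for all problems. Section \ref{sec:chain} introduces the examples, stabilizes them and bounds their control energy from below. The main theorems are proved in Section \ref{sec:main}, and Section \ref{sec:con} lists what remains open.

\section{Some Preliminaries}\label{sec:pre}

We write $\Sigma[x]=\langle\Sigma x,x\rangle$, and $|\cdot|$ is the Euclidean or the spectral norm. Inequalities between quadratic forms are meant in the sense of definiteness. The letter $c$ denotes absolute constants.

\subsection{Stabilizers and Riccati equations}

Let $\cV$ be the space of maps from $\cM$ to the symmetric $n\times n$ matrices. Its dimension is
\[
d=m_0n(n+1)/2.
\]
For a feedback $\Theta$, put $A^\Theta=A+B\Theta$, $C^\Theta=C+D\Theta$ and $Q^\Theta(i)[x]=g(x,i,\Theta(i)x)$. Define an operator on $\cV$ by
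\[
(\cL^\Theta\Sigma)(i)=\sum_j\lambda_{ij}\Sigma(j)+\big(\Sigma A^\Theta+(A^\Theta)^\top\Sigma+(C^\Theta)^\top\Sigma C^\Theta\big)(i).
\]
It is the generator of the closed-loop process acting on quadratic forms. Hence, for $t=0$,
\[
\E\,\Sigma(\alpha(s))[X(s)]=(e^{s\cL^\Theta}\Sigma)(i)[x].
\]
The following facts are standard; see \cite{DMS} and \cite[Section 2 and Lemma 4.1]{MWY}. They do not require the rates to be strictly positive.

\begin{proposition}\label{standard}
{\rm(i)} A feedback $\Theta$ is a stabilizer if and only if all eigenvalues of $\cL^\Theta$ have negative real part, and if and only if $\cL^\Theta\Sigma<0$ for some $\Sigma>0$.

{\rm(ii)} Assume {\rm(H1)--(H2)}. For $P\ge0$ in $\cV$, set
\[
Z(P)=R+D^\top PD,\qquad\Theta(P)=-Z(P)^{-1}(B^\top P+D^\top PC+S),
\]
\[
F(P)=\cL^0P+Q-\Theta(P)^\top Z(P)\Theta(P).
\]
The equation $\dot P_T+F(P_T)=0$, $P_T(T)=0$, has a unique solution $P_T\ge0$. As $T\to\infty$, $P_T(t)=P_{T-t}(0)$ increases to a solution $P_\infty$ of $F(P_\infty)=0$. For $T\le\infty$, Problem {\rm(LQ)}$_{t,T}$ has value $P_T(t,i)[x]$ and optimal feedback $\Theta_T=\Theta(P_T)$. Moreover, $\Theta_\infty$ is a stabilizer.
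\end{proposition}

As in \cite{MWY}, optimal controls are always taken in this feedback form. For any state-control pair and $T\le\infty$, It\^o's formula and completion of the square give
\begin{equation}\label{square}
\frac d{ds}\E P_T[X]=\E\big\{Z(P_T)[u-\Theta_TX]-g(X,\alpha,u)\big\}.
\end{equation}

\subsection{Two elementary lemmas}

Let $\|f\|_1$ be the sum of the moduli of the coefficients of a polynomial $f$. The first lemma is a root bound of a familiar kind. We prove it by Canny's deformation method \cite{Canny}.

\begin{lemma}\label{root}
Let $f_1,\dots,f_\nu\in\Z[y_1,\dots,y_\nu]$ have degree at most $3$ and satisfy $\|f_j\|_1\le b$. If $y^*\in\R^\nu$ is a common zero at which the Jacobian is invertible, then $|y_j^*|\le(1+b^{3\nu})^{4^\nu}$ for all $j$.
\end{lemma}

\begin{proof}
By the implicit function theorem, for large $\rho$ the system $y_j^4=\rho f_j(y)$, $1\le j\le\nu$, has a solution $y(\rho)$ that tends to $y^*$ as $\rho\to\infty$. Call a monomial {\it reduced} if all its exponents are at most $3$. There are $4^\nu$ reduced monomials.

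Multiply one of them by $y_1$. In each non-reduced monomial replace one factor $y_j^4$ by $\rho f_j$, and repeat. Each round lowers the largest $y$-degree of a non-reduced monomial and multiplies $\|\cdot\|_1$ by at most $b$. So at most $3\nu$ rounds are needed. Consequently, the vector of reduced monomials evaluated at $y(\rho)$, which is nonzero, is an eigenvector with eigenvalue $y_1(\rho)$ of a matrix over $\Z[\rho]$. In each row of this matrix, the norms $\|\cdot\|_1$ sum to at most $b^{3\nu}$.

Its characteristic polynomial $\chi\in\Z[\zeta,\rho]$ is nonzero and satisfies $\|\chi\|_1\le(1+b^{3\nu})^{4^\nu}$. Divide $\chi(y_1(\rho),\rho)=0$ by the highest power of $\rho$ in $\chi$ and let $\rho\to\infty$. This shows that $y_1^*$ is a root of a nonzero integer polynomial of norm at most $\|\chi\|_1$. Hence $|y_1^*|\le\|\chi\|_1$. The other coordinates are treated in the same way.
\end{proof}

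The second lemma turns a slow start into a slow asymptotic rate. Its use of the characteristic recurrence is in the spirit of Pt\'ak \cite{Ptak}.

\begin{lemma}\label{slow}
Let $\cL$ be a linear operator on $\cV$, let $\Sigma\in\cV$, and let $f(t)$ be a fixed linear functional of $e^{t\cL}\Sigma$. Suppose that
\[
\max\{0,f(0)-4t\}\le f(t)\le f(0),\qquad t\ge0,
\]
and that $f(t)=O(e^{-\delta t})$ for some $\delta>0$. Then $\delta f(0)\le8d\log(3d)$.
\end{lemma}

\begin{proof}
We may assume $f(0)>0$. Write $f(t)=\sum_jp_j(t)e^{\mu_jt}$, with distinct $\mu_j$, nonzero polynomials $p_j$ and $d':=\sum_j(1+\deg p_j)\le d$. The Laplace transform of $f$ has a pole at each $\mu_j$, so $\operatorname{Re}\mu_j\le-\delta$. Put $t_0=\delta^{-1}\log(3d)$ and
\[
\prod_j(\zeta-e^{\mu_jt_0})^{1+\deg p_j}=\zeta^{d'}-\sum_{l<d'}a_l\zeta^l .
\]
Then $\sum_l|a_l|\le(1+\frac1{3d})^d-1<\frac12$, and $f(d't_0)=\sum_la_lf(lt_0)\le\frac12f(0)$. Hence $4dt_0\ge\frac12f(0)$.
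\end{proof}

\section{Bounds on the Turnpike Constants}\label{sec:upper}

In this section $m$ is arbitrary. We first follow the dynamic programming argument of \cite{MWY} and keep track of its constants.

\begin{lemma}\label{track}
Assume {\rm(H1)--(H2)}. Let $M\ge2$ bound the norms of $A,B,C,D,Q,S,R,P_\infty$ in every regime, and let $g\ge M^{-1}(|x|^2+|u|^2)$. Then \eqref{TP} and \eqref{RC} hold with $\delta=1/(4M^2)$ and $K=M^c$.
\end{lemma}

\begin{proof}
Below, $M_1,M_2,M_3\ge1$ are absolute powers of $M$. Since $0\le P_T\le P_\infty$ and $Z(P_T)\ge M^{-1}I$, we have $|\Theta_T|\le M^c$ and $|\Theta_T-\Theta_\infty|\le M^c|P_T-P_\infty|$. Therefore
\[
\Big|\frac d{ds}\E|\bar X_T|^2\Big|\le M_1\E|\bar X_T|^2,\qquad T\le\infty.
\]
In particular, $P_\infty(i)[x]\ge M^{-1}\int_0^\infty e^{-M_1s}|x|^2ds=|x|^2/(MM_1)$.

Let $\varphi(s)=\E\big(P_T[\bar X_T]+|\bar X_T|^2/(2MM_1)\big)$. By \eqref{square},
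\[
\varphi'\le-\frac1{2M}\E|\bar X_T|^2\le-\delta\varphi.
\]
Hence $\E|\bar X_T(s)|^2\le M_2e^{-\delta(s-t)}|x_T|^2$ on $[t,T]$. Using $\bar u_T$ until time $T$ and $\Theta_\infty$ afterwards gives
\[
P_\infty(i)[x_T]\le P_T(t,i)[x_T]+M\E|\bar X_T(T)|^2,
\]
which proves \eqref{RC}.

The process $Y=\bar X_T-\bar X_\infty$ solves \eqref{state} with the control $\bar u_T-\bar u_\infty=\Theta_\infty Y+v$, where $v=(\Theta_T-\Theta_\infty)\bar X_T$. The preceding estimates and \eqref{square} give
\[
\E|v(s)|^2\le M_3e^{-2\delta(T-s)}e^{-\delta(s-t)}|x_T|^2,\qquad
\frac d{ds}\E P_\infty[Y]\le-\delta\E P_\infty[Y]+2M^3\E|v|^2.
\]
Gronwall's inequality and the lower bound on $P_\infty$ now yield \eqref{TP}.
\end{proof}

It remains to bound $P_\infty$. The Riccati equation has about $m_0n^2/2$ unknowns, which is too many for \eqref{main}. We use the feedback as the unknown instead.

\begin{proposition}\label{upper}
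Assume {\rm(H1)--(H2)}, and let the data have height at most $H\ge2$. Put
\[
N=m_0(n+m),\qquad\nu=m_0\big(mn+m(m+1)/2\big).
\]
Then \eqref{TP} and \eqref{RC} hold with constants such that
\[
\max\Big\{K,\ 1/\delta,\ \max_i|P_\infty(i)|\Big\}\le H^{4^\nu N^c}.
\]
The factor $4^\nu$ can be omitted if $\Theta=0$ is a stabilizer, or if $m_0=1$ and $C=0$, $D=0$.
\end{proposition}

\begin{proof}
Call a rational array {\it short} if its height is at most $H^{N^c}$. By Cramer's rule, a bounded number of sums, products and inversions of short matrices of order at most $N^2$ gives a short matrix. In particular, the inverse of the matrix of $g(\cdot\,,i,\cdot)$ is short. By Lemma \ref{track}, it suffices to bound $P_\infty$.

\medskip
{\it Step 1. We may assume that $\cL^0$ is invertible.}
The polynomial $\Theta\mapsto\det\cL^\Theta$ has degree at most $2d$ and is nonzero at a stabilizer. Hence it is nonzero at some $\Theta^0$ with entries in $\{0,\dots,2d\}$. The substitution $u=\Theta^0X+v$ preserves (H1), (H2) and $P_\infty$, and the new data are short.

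\medskip
{\it Step 2. A nondegenerate system in $\nu$ unknowns.}
For a feedback $\Theta$ and symmetric $m\times m$ matrices $Z(i)$, set $P=(\cL^0)^{-1}(\Theta^\top Z\Theta-Q)$. Consider
\[
Z-R-D^\top PD=0,\qquad Z\Theta+B^\top P+D^\top PC+S=0 .
\]
These are $\nu$ equations of degree at most $3$ in the $\nu$ unknowns $(\Theta,Z)$, with short coefficients. The pair $(\Theta_\infty,Z(P_\infty))$ solves them, and there $P=P_\infty$.

Let $(\Theta',Z')$ lie in the kernel of the Jacobian at this point, and let $P'$ be the corresponding variation of $P$. With $U=B^\top P'+D^\top P'C$, we have $Z'=D^\top P'D$ and $Z\Theta'=-Z'\Theta_\infty-U$. Therefore
\[
\cL^0P'=\Theta'^\top Z\Theta_\infty+\Theta_\infty^\top Z\Theta'+\Theta_\infty^\top Z'\Theta_\infty
=-\Theta_\infty^\top Z'\Theta_\infty-\Theta_\infty^\top U-U^\top\Theta_\infty .
\]
This says that $\cL^{\Theta_\infty}P'=0$. Since $\Theta_\infty$ is a stabilizer, $P'=0$, and then $Z'=0$ and $\Theta'=0$. After clearing denominators, Lemma \ref{root} bounds $\Theta_\infty$ and $Z(P_\infty)$, and hence $P_\infty$, by $H^{4^\nu N^c}$.

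\medskip
{\it Step 3. The two special cases.}
Every stabilizer satisfies $P_\infty\le-(\cL^\Theta)^{-1}Q^\Theta$, so it suffices to find a short one. In the first case take $\Theta=0$.

In the second case we use Bass's feedback \cite{Armstrong}. Let $\gamma$ be the least integer larger than $|A|$. The equation
\[
(A+\gamma I)\Pi+\Pi(A+\gamma I)^\top=2BB^\top
\]
has a unique solution $\Pi\ge0$. It is short, and its range is the controllable subspace. Its pseudoinverse is short as well, because $\Pi^+=Y(Y^\top\Pi Y)^{-1}Y^\top$, where $Y$ consists of a maximal independent set of columns of $\Pi$. For $\Theta=-B^\top\Pi^+$ we get $A^\Theta\Pi+\Pi(A^\Theta)^\top=-2\gamma\Pi$. Thus $A^\Theta$ is Hurwitz on the controllable subspace. On the quotient it acts as $A$, which is Hurwitz there by (H1).
\end{proof}

\section{A Switched Chain of Integrators}\label{sec:chain}

\subsection{The system}

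Fix integers $L\ge3$, $G\ge1$ and $h\ge1$, and put
\[
\beta=\frac1{2h},\qquad a=\frac{1-\beta}2 .
\]
The set of regimes is $\cM=\Z/2G\Z$. The only transitions are $i\to i+1$, each at rate one. The state is
\[
X=(\xi,x_0;\ x_1,y_1,z_1;\ \dots;\ x_L,y_L,z_L),
\]
and we write $x_{L+1}=u$. Thus $n=3L+2$, $m=1$ and $m_0=2G$. There is no Brownian noise. The first two coordinates obey
\begin{equation}\label{head}
(\dot\xi,\dot x_0)=\begin{cases}(x_0,\ x_1),&i\text{ even},\\(0,\ ax_0),&i\text{ odd}.\end{cases}
\end{equation}
We call $(x_k,y_k,z_k)$ the $k$th {\it stage}. Its {\it phase} in regime $i$ is $j=i+k\in\Z/2G\Z$, and
\begin{equation}\label{stage}
(\dot x_k,\dot y_k,\dot z_k)=\begin{cases}
(y_k,\ z_k,\ x_{k+1}),&j\text{ odd (long phase)},\\
(x_{k+1},\ z_k,\ 0),&j\ne0\text{ even (copy phase)},\\
(x_{k+1},\ 0,\ 0),&j=0\text{ (rest phase)}.
\end{cases}
\end{equation}
The running cost is $|X|^2+u^2$. We call this {\bf Problem (E)}. It satisfies (H2), and its data have height at most $4h$. Each row and each column of $A(i)$ has at most one nonzero entry, so $|A(i)|\le1=|B(i)|$. The unit vector $\bfe$ of the coordinate $\xi$ satisfies $A(i)\bfe=0$ for all $i$.

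The design iterates the peaking phenomenon of Sussmann--Kokotovi\'c \cite{SK}. Odd regimes amplify $x_0$, so even regimes must remove it quickly. Moving $x_k$ quickly in a long phase makes $z_k$ large. If a switch interrupts the motion, the copy phase passes this peak to $y_k$, and the next long phase has to act faster still. After one turn of the cycle the demand is handed to the next stage. Each of the roughly $GL$ steps raises the required gain to a power greater than one.

Set
\begin{equation}\label{defT}
\vartheta=\frac32\Big(\frac{11}{10}\Big)^{G-1},\qquad\cT=h^{\vartheta^{L-1}/2},\qquad\ell=G(L-1).
\end{equation}
Since $\frac12\vartheta^{L-1}=\frac98(\frac32)^{L-3}(\frac{11}{10})^{(G-1)(L-1)}$ and $\frac98>1.06^2$, we have
\begin{equation}\label{sizeT}
\cT\ge h^{1.06^\ell}.
\end{equation}
Also $d=G(3L+2)(3L+3)\le33\ell^2$. Hence there is an absolute constant $h_0$ such that $h\ge h_0$ implies
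\begin{equation}\label{h0}
\cT\ge8d\log(3d)\ge m_0\qquad\text{and}\qquad h\ge\kappa^{22},
\end{equation}
where $\kappa$ is the absolute constant of Lemma \ref{transfer} below.

\subsection{Stabilization}

We first treat a single stage $(x,y,z)$ whose input may be chosen freely.

\begin{lemma}\label{cheap}
For each $\theta\in(0,1)$ there are linear feedbacks $\psi_j$ and quadratic forms $0<V_j\le\theta(x^2+y^2+z^2)$, $j\in\Z/2G\Z$, such that
\begin{equation}\label{Vj}
\dot V_j-\tfrac12V_j+2V_{j+1}+x^2\le0 .
\end{equation}
Here $\dot V_j$ is the derivative along the dynamics of phase $j$ with input $\psi_j(x,y,z)$.
\end{lemma}

\begin{proof}
We use integrator backstepping \cite{KKK}, with attention to the order in which constants are chosen. Suppose that a linear system with state $\eta$ and scalar input $v$ satisfies $\dot V+\Phi<0$ under $v=\psi\eta$, where $V>0$ and $\Phi$ are quadratic forms. Fix $q>0$ so small that $\dot V+\Phi+q(\psi\eta)^2<0$. Now regard $v$ as a state, take any $\gamma>0$, and set
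\[
\widetilde V=V+\gamma(v-\psi\eta)^2,\qquad\dot v=\psi\dot\eta-\mu(v-\psi\eta).
\]
The form $\frac d{ds}\widetilde V+\Phi+qv^2$ is negative definite on $\{v=\psi\eta\}$. It depends on $\mu$ only through the term $-2\gamma\mu(v-\psi\eta)^2$. So it is negative definite for large $\mu$.

Apply this twice, starting from $\dot x=y$, $V=\frac\theta2x^2$, $\Phi=3x^2$ and the feedback $y=-4x/\theta$. Each time $\gamma$ may be taken arbitrarily small. We obtain the following property of the long phase.

\medskip
$(*)$ There is $q\in(0,\theta]$ such that for every $q'>0$ there is $p\in(0,q]$ such that, for every $p'>0$, some feedback and some form $V$ satisfy
\[
0<V\le\theta x^2+q'y^2+p'z^2,\qquad\dot V+3x^2+qy^2+pz^2\le0 .
\]

Put $p_0=q$. For $l=1,\dots,G$, let $p_l$ be the number $p$ given by $(*)$ for $q'=p_{l-1}/160$. Then take $p'=\min_lp_l/160$. This provides feedbacks and forms for the odd phases, with
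\[
0<V_{2l-1}\le\theta x^2+\frac{p_{l-1}}{160}y^2+p'z^2,\qquad\dot V_{2l-1}+3x^2+qy^2+p_lz^2\le0 .
\]
In the even phases use the input $-2x/\theta$ and the forms
\[
V_0=\theta x^2+\tfrac12(qy^2+p_Gz^2),\qquad V_{2l}=\theta x^2+\frac{p_l}{20}(y^2+10z^2),\quad1\le l<G .
\]
For $1\le l\le G$, with $V_{2G}=V_0$, we have $2V_{2l}+x^2\le3x^2+qy^2+p_lz^2$. This gives \eqref{Vj} for odd $j$.

For even $j$, bound $V_{j+1}$ by its diagonal majorant. The terms in $x$ then sum to at most $-x^2$. In the rest phase the other terms are at most $(-\frac14+\frac1{80})(qy^2+p_Gz^2)$. In the copy phase $2l$, since $2yz\le\frac14y^2+4z^2$, they are at most
\[
\frac{p_l}{20}\Big(2yz-\frac12y^2-5z^2\Big)+\frac{p_l}{80}(y^2+z^2)\le0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{stab}
Problem {\rm(E)} satisfies {\rm(H1)}.
\end{proposition}

\begin{proof}
We show by induction on $k$ that \eqref{head} together with the first $k$ stages is stabilizable when $x_{k+1}$ is regarded as the control. We use the Lyapunov criterion in Proposition \ref{standard}(i).

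Let $k=0$ and $\zeta=(\xi,x_0/\mu)$. In even regimes the control $x_1=-\mu^2(\zeta_1+2\zeta_2)$ gives $\dot\zeta=\mu J\zeta$, with a Hurwitz matrix $J$ independent of $\mu$. Let $U>0$ solve $J^\top U+UJ=-I$. Use the form $U[\zeta]$ in even regimes and $b|\zeta|^2$ in odd ones. Its generator is at most $(b-\mu)|\zeta|^2$ in even regimes and at most $(|U|-\beta b)|\zeta|^2$ in odd ones. Both are negative definite if $\mu>b>|U|/\beta$.

Now let $k\ge1$, and let $\eta$ collect the coordinates that precede stage $k$. By induction, this subsystem has a stabilizer $\Theta$ and a Lyapunov form $\Sigma>0$. In regime $i$ put
\[
\zeta=(x_k-\Theta(i)\eta,\ y_k,\ z_k).
\]
Then $\eta$ follows its closed-loop equation, perturbed by a multiple of $\zeta_1$. After multiplying $\Sigma$ by a small constant, we may assume that the generator of $\Sigma(i)[\eta]$ is at most $-\varepsilon|\eta|^2+\frac12\zeta_1^2$ for some $\varepsilon>0$.

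Take $x_{k+1}=\psi_j\zeta$, where $j=i+k$. Between jumps, $\zeta$ follows the closed-loop dynamics of Lemma \ref{cheap}, with the extra term $r=-\Theta(i)\dot\eta$ in the first equation. At a jump, $\zeta_1$ increases by $r'=(\Theta(i)-\Theta(i+1))\eta$. By the Cauchy--Schwarz inequality for $V_j$ and $V_{j+1}$, the generator of $V_j[\zeta]$ is at most
\[
\dot V_j+\big(\tfrac14V_j+4\theta r^2\big)+\big(2V_{j+1}+2\theta r'^2\big)-V_j\le-\zeta_1^2-\tfrac14V_j+\theta(4r^2+2r'^2).
\]
Here $r$ and $r'$ are linear in $(\eta,\zeta_1)$, with coefficients independent of $\theta$. Hence, for small $\theta$, the positive definite form $\Sigma(i)[\eta]+V_j[\zeta]$ has a negative definite generator.
\end{proof}

\subsection{A lower bound for the control energy}

In this subsection $(X,u)$ is any admissible pair of Problem (E) on $[0,\infty)$, with any initial data. A {\it weight} is a nonincreasing function $w:[0,\infty)\to(0,1]$ such that $w(s+r)\ge e^{-\beta r}w(s)$ for $s,r\ge0$. For a coordinate $f$ of $(X,u)$, put
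\[
I_i(f)=\E\int_0^\infty w(s)f(s)^2\mathbf 1_{\{\alpha(s)=i\}}ds<\infty .
\]

\begin{lemma}\label{transfer}
{\rm(i)} If $i$ is odd, then $I_i(x_0)\ge hI_{i-1}(x_0)$.

{\rm(ii)} There is an absolute constant $\kappa\ge1$ with the following property. Let $0\le p<q\le4$ be integers. Let $f_0,\dots,f_{q-1}$ be coordinates of $X$, and let $f_q$ be a coordinate of $(X,u)$ or zero. If $\dot f_l=f_{l+1}$ for $l<q$ in regime $i$, then
\begin{equation}\label{interp}
I_{i-1}(f_p)\le\frac\kappa2\Big(\tau^{-2p-1}I_i(f_0)+\tau^{2(q-p)-1}I_i(f_q)\Big),\qquad0<\tau\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma$ run over the times at which $\alpha$ jumps into $i$. These jumps have intensity $\mathbf 1_{\{\alpha(s-)=i-1\}}$, and $X$ is continuous. Therefore, for each coordinate $f$ of $X$,
\begin{equation}\label{comp}
\E\sum_\sigma w(\sigma)f(\sigma)^2=I_{i-1}(f).
\end{equation}
The sojourn that starts at $\sigma$ has a standard exponential length, independent of $\mathscr F_\sigma$.

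(i) Given $\mathscr F_\sigma$, the expected integral of $wx_0^2$ over this sojourn is at least
\[
w(\sigma)x_0(\sigma)^2\int_0^\infty e^{-r}e^{-\beta r}e^{2ar}dr=h\,w(\sigma)x_0(\sigma)^2 .
\]
Sum over $\sigma$ and use \eqref{comp}.

(ii) Sobolev's inequality gives $|f^{(p)}(0)|^2\le c\int_0^1(|f|^2+|f^{(q)}|^2)$ for $f\in H^q(0,1)$. Rescale it to $[\sigma,\sigma+\tau]$, where $w(\sigma)\le e\,w(s)$. On the event that the sojourn lasts longer than $\tau$, we obtain
\[
w(\sigma)f_p(\sigma)^2\le ec\int_\sigma^{\sigma+\tau}w\big(\tau^{-2p-1}f_0^2+\tau^{2(q-p)-1}f_q^2\big)ds .
\]
This event has conditional probability at least $e^{-1}$. The intervals that occur are disjoint and lie in $\{\alpha=i\}$. Summing and using \eqref{comp} gives \eqref{interp} with $\kappa=2e^2c$.
\end{proof}

\begin{proposition}\label{energy}
Let $h\ge h_0$. For every admissible pair on $[0,\infty)$ and every weight,
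\begin{equation}\label{key}
\E\int_0^\infty wu^2ds\ge\cT^4\,\E\int_0^\infty w\dot\xi^2ds .
\end{equation}
\end{proposition}

\begin{proof}
For $0\le k\le L+1$, put
\[
v_k=\max\{I_i(x_k):\ i+k\text{ even}\},\qquad b_k=I_{-k}(x_k)\le v_k .
\]

{\it Step 1. One long phase.}
Let $1\le k\le L$ and let $i+k$ be odd. Then $I_i(x_{k-1})\le v_{k-1}$, and $\dot x_{k-1}=x_k$ in regime $i$. So Lemma \ref{transfer}(ii) applies to
\[
(f_0,f_1,f_2,f_3,f_4)=(x_{k-1},x_k,y_k,z_k,x_{k+1}).
\]
For $\rho\ge\kappa$, the choice $\tau^{2p+1}=\kappa/\rho$ in \eqref{interp} gives
\begin{equation}\label{one}
I_{i-1}(f_p)\ge\rho v_{k-1}\quad\Longrightarrow\quad I_i(f_q)\ge(\rho/\kappa)^{2q/(2p+1)}v_{k-1}.
\end{equation}
If the next phase is a copy phase, apply \eqref{interp} in regime $i+1$ to $(y_k,z_k,0)$, with $p=1$, $q=2$ and $\tau=1$. This gives
\begin{equation}\label{copy}
I_{i+1}(y_k)\ge I_i(z_k)/\kappa .
\end{equation}

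{\it Step 2. One turn of the cycle.}
Let stage $k$ have phase $2l-1$ in regime $i$, where $1\le l\le G$. We claim that, for $\rho\ge\kappa^{22}$,
\begin{equation}\label{turn}
\max\{I_{i-1}(x_{k-1}),I_{i-1}(x_k)\}\ge\rho v_{k-1}\quad\Longrightarrow\quad b_{k+1}\ge\rho^{\frac52(\frac{11}{10})^{G-l}}v_{k-1}.
\end{equation}
For all such $\rho$ we have
\begin{equation}\label{num}
\Big(\frac\rho\kappa\Big)^{8/3}\ge\rho^{5/2},\quad
\frac1\kappa\Big(\frac\rho\kappa\Big)^{2}\ge\rho^{11/6},\quad
\frac1\kappa\Big(\frac\rho\kappa\Big)^{6/5}\ge\rho^{11/10},\quad
\Big(\frac\rho\kappa\Big)^{8/5}\ge\rho^{3/2}.
\end{equation}
The last long phase, $2G-1$, occurs in regime $-k-1$, which is the regime in the definition of $b_{k+1}$. If $l=G$, then \eqref{turn} follows from \eqref{one} with $p\in\{0,1\}$ and $q=4$.

Let $l<G$. Then \eqref{one} with $p\in\{0,1\}$ and $q=3$, followed by \eqref{copy}, gives $I_{i+1}(y_k)\ge\rho^{11/6}v_{k-1}$. In each of the next $G-l-1$ long phases, use \eqref{one} with $(p,q)=(2,3)$ and then \eqref{copy}. By \eqref{num}, this multiplies the exponent of $\rho$ by $\frac{11}{10}$. In the last long phase use $(p,q)=(2,4)$, which multiplies it by $\frac32$. Since $\frac{11}6\cdot\frac32=\frac52\cdot\frac{11}{10}$, we get \eqref{turn}.

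\medskip
{\it Step 3. Passage from stage to stage.}
Put $\rho_k=h^{\frac52\vartheta^{k-1}}$. We claim that, for $1\le k\le L$,
\[
({\rm a}_k)\quad b_{k+1}\ge\rho_kv_{k-1},\qquad\qquad({\rm b}_k)\quad b_{k+1}\ge\rho_k^{3/5}v_k .
\]
By Lemma \ref{transfer}(i), some odd regime $i-1$ has $I_{i-1}(x_0)\ge hv_0$. So \eqref{turn} gives $({\rm a}_1)$.

Assume $({\rm a}_k)$. If $v_k\le\rho_k^{2/5}v_{k-1}$, then $({\rm b}_k)$ is immediate. Otherwise, choose $i$ with $i+k$ odd and $I_{i-1}(x_k)=v_k>0$. Then $v_{k-1}>0$, since otherwise \eqref{interp} with $\tau\to0$ would give $v_k=0$. Apply \eqref{turn} with $\rho=v_k/v_{k-1}>\rho_k^{2/5}\ge h$. It yields
\[
b_{k+1}\ge\rho^{5/2}v_{k-1}=\rho^{3/2}v_k\ge\rho_k^{3/5}v_k ,
\]
so $({\rm b}_k)$ holds in this case too.

Now assume $({\rm b}_k)$ with $k<L$. Stage $k+1$ has phase $1$ in regime $i=-k$, and $I_{i-1}(x_{k+1})=b_{k+1}$. Apply \eqref{turn} to this stage, with $l=1$ and $\rho=\rho_k^{3/5}$. We get $b_{k+2}\ge\rho_k^\vartheta v_k$, which is $({\rm a}_{k+1})$.

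\medskip
{\it Step 4. Conclusion.}
Step 3 shows that $v_{k+1}\ge\max\{v_{k-1},v_k\}$ for $1\le k\le L$. As $L\ge3$, it follows that $v_{L-1}\ge v_2\ge v_0$. Therefore
\[
\E\int_0^\infty wu^2ds\ge b_{L+1}\ge\rho_Lv_0=\cT^5v_0 .
\]
Finally, \eqref{head} and \eqref{h0} give $\E\int_0^\infty w\dot\xi^2ds\le Gv_0\le\cT v_0$.
\end{proof}

\section{Main Results}\label{sec:main}

We now derive the consequences of \eqref{key} for the optimal pairs of Problem (E). For $\phi:\cM\to\R$, write $\|\phi\|^2=m_0^{-1}\sum_i\phi(i)^2$. Put
\[
\bar p=\max_i|P_\infty(i)|,\qquad T_1=1+2h\log\bar p .
\]
Proposition \ref{upper} gives $T_1\le2^{cnm_0}h\log(4h)$. Thus, for fixed $h\ge h_0$, the time $T_1$ is at most singly exponential in $nm_0$, while $\cT$ and $\cT^{1/d}$ are doubly exponential.

\begin{theorem}\label{example}
Let $L\ge3$, $G\ge1$ and $h\ge h_0$, and let $\cT$ be given by \eqref{defT}. Problem {\rm(E)} satisfies {\rm(H1)--(H2)} and has the following properties.

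\smallskip
{\rm(i)} For every $i$ and $T$, we have $P_T(0,i)[\bfe]\le T$ and $P_\infty(i)[\bfe]\ge\cT^2$.

\smallskip
{\rm(ii)} If \eqref{TP} or \eqref{RC} holds with some $K$, then $\delta\le1/\cT$. This remains true if \eqref{TP} is required only for $s=t=0$ and $x_T=x_\infty=\bfe$.

\smallskip
{\rm(iii)} Let $T_1\le T\le\cT$. The coordinate $\bar\xi_T$ of the optimal state on $[0,T]$, started from $\bfe$ in any regime, satisfies
\[
\E|\bar\xi_T(s)-1|^2\le2\cT^{-2},\qquad0\le s\le T-T_1 .
\]

{\rm(iv)} The initial optimal controls at $\bfe$ satisfy $\|\Theta_\infty\bfe\|=1$ and
\[
\|\Theta_T(0)\bfe-\Theta_\infty\bfe\|\ge\tfrac12
\]
for all $T\in[0,\cT]$ outside a set of Lebesgue measure at most $4(T_1+3)$.

\smallskip
{\rm(v)} Every stabilizer satisfies $1+\max_i|\Theta(i)|\ge\cT^{1/d}/(10h)$.
\end{theorem}

\begin{proof}
Hypothesis (H1) is Proposition \ref{stab}.

\medskip
(i) The control $u=0$ keeps the state at $\bfe$ and costs $T$. On $[0,\infty)$, an admissible pair starting from $\bfe$ has $\xi(0)=1$ and $\liminf_{s\to\infty}|\xi(s)|=0$ almost surely. By \eqref{key} with $w=1$, its cost is at least
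\[
\E\int_0^\infty(\xi^2+\cT^4\dot\xi^2)ds\ge\cT^2\,\E\int_0^\infty2|\xi\dot\xi|ds\ge\cT^2 .
\]

(ii) Let $\alpha(0)$ have the uniform law, which is stationary, and let $X(0)=\bfe$. Put $V(T)=m_0^{-1}\sum_iP_T(0,i)[\bfe]$. Evaluate the Riccati equations at $\bfe$ and average over $i$. The terms containing $A$ vanish because $A(i)\bfe=0$. The switching terms vanish by stationarity. What remains is
\begin{equation}\label{Vprime}
V'(T)=1-\|\Theta_T(0)\bfe\|^2,\qquad\|\Theta_\infty\bfe\|=1 .
\end{equation}
Since $1-r^2\le2(1-r)$, it follows that $V'(T)\le2\|\Theta_T(0)\bfe-\Theta_\infty\bfe\|$. Hence each of the hypotheses in (ii) implies
\begin{equation}\label{Vdecay}
V(\infty)-V(T)=O(e^{-\delta T}).
\end{equation}
Consider
\[
f(t)=\E P_\infty(\alpha(t))[\bar X_\infty(t)]=V(\infty)-\E\int_0^t(|\bar X_\infty|^2+\bar u_\infty^2)ds .
\]
This is a linear functional of $e^{t\cL^{\Theta_\infty}}P_\infty$. The last expectation is at least $V(t)$, so $0\le f(t)\le V(\infty)-V(t)\le f(0)$. By \eqref{Vdecay}, $f(t)=O(e^{-\delta t})$.

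The process $Y=\bar X_\infty-\bfe$ solves \eqref{state} with the control $\bar u_\infty$ and $Y(0)=0$. Moreover, $\bar u_\infty-\Theta_\infty Y=\Theta_\infty\bfe$. By \eqref{square} and \eqref{Vprime},
\[
\E P_\infty[Y(t)]+\E\int_0^t(|Y|^2+\bar u_\infty^2)ds=t .
\]
As $|\bar X_\infty|^2\le2|Y|^2+2$, we get $f(t)\ge f(0)-4t$. Lemma \ref{slow}, part (i) and \eqref{h0} now give
\[
\delta\le8d\log(3d)\,\cT^{-2}\le1/\cT .
\]

(iii) By (i), there is $t'\in[T-1,T]$ with $\E|\bar X_T(t')|^2\le T$. Let $u$ equal $\bar u_T$ until $t'$ and follow $\Theta_\infty$ afterwards. Take the weight
\[
w(s)=\min\{1,e^{-\beta(s-T+T_1)}\}.
\]
Then $w(t')\le1/\bar p$, and so $\E\int_0^\infty wu^2ds\le T+w(t')\bar pT\le2T$. For $s\le T-T_1$, the Cauchy--Schwarz inequality and \eqref{key} give
\[
\E|\bar\xi_T(s)-1|^2\le s\,\E\int_0^s\dot\xi^2dr\le2T^2\cT^{-4}\le2\cT^{-2}.
\]

(iv) The equality is in \eqref{Vprime}. For the rest we may assume $\cT\ge T_1$. Part (iii) with $T=\cT$ gives $\E\bar\xi_T(s)^2\ge1-3/\cT$ for $s\le\cT-T_1$. Hence $V(\cT)\ge\cT-T_1-3$, and \eqref{Vprime} yields
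\[
\int_0^\cT\|\Theta_T(0)\bfe\|^2dT\le T_1+3 .
\]
So $\|\Theta_T(0)\bfe\|\le\frac12$ outside a set of measure at most $4(T_1+3)$.

\medskip
(v) Put $\Gamma=1+\max_i|\Theta(i)|$, so that $|A^\Theta(i)|\le\Gamma$. Give $\cV$ the Frobenius norm. The operator $\beta-\cL^\Theta$ has norm at most $2\Gamma+3\le5\Gamma$, and its eigenvalues have modulus at least $\beta$. Comparing the determinant with the product of the singular values, we see that its inverse has norm at most $(5\Gamma)^{d-1}\beta^{-d}$.

Start the closed loop in regime $0$, with $x_0=1$ and all other coordinates zero. Applying this inverse to $\Theta^\top\Theta$ gives
\[
\E\int_0^\infty e^{-\beta s}u^2ds\le(5\Gamma)^{d-1}\beta^{-d}\sqrt{m_0}\,\Gamma^2 .
\]
If $s\le1/(3\Gamma)$ and no jump has occurred, then $\dot\xi(s)=x_0(s)\ge2-e^{1/3}\ge\frac12$. Also $e^{-(1+\beta)s}\ge\frac12$ for such $s$. Hence $\E\int_0^\infty e^{-\beta s}\dot\xi^2ds\ge1/(24\Gamma)$. By \eqref{key} with $w(s)=e^{-\beta s}$,
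\[
\cT^4\le\sqrt{m_0}\,(5\Gamma/\beta)^{d+2}\le\cT(10h\Gamma)^{3d}.\qedhere
\]
\end{proof}

For $G=1$ there are two regimes, both rates equal one, and there is no copy phase. In this case Theorem \ref{example} gives
\[
\delta^*\le h^{-\frac12(3/2)^{L-1}},\qquad n=3L+2 .
\]
Combining the examples with Section \ref{sec:upper} gives the worst-case order of the exponent.

\begin{theorem}\label{sharp}
There are absolute constants $c_0$ and $H_0$ such that, for all $n\ge11$, $m_0\ge2$ and $H\ge H_0$,
\[
H^{-2^{c_0nm_0}}\le\Delta(n,m_0,H)\le H^{-2^{nm_0/300}} .
\]
Every problem in the definition of $\Delta(n,m_0,H)$ satisfies \eqref{TP} and \eqref{RC} with $K=1/\delta=H^{2^{c_0nm_0}}$. For at least one of them, neither estimate holds with $\delta>H^{-2^{nm_0/300}}$, whatever the value of $K$.
\end{theorem}

\begin{proof}
For $m=1$ we have $\nu=N=m_0(n+1)$ in Proposition \ref{upper}. This gives the assertion about every problem, and with it the left inequality.

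For the other direction, take Problem (E) with
\[
L=\lfloor(n-2)/3\rfloor,\qquad G=\lfloor m_0/2\rfloor,\qquad h=\lfloor H/4\rfloor .
\]
To reach dimension $n$, add at most two uncoupled coordinates with dynamics $\dot y=-y$ and cost $y^2$. If $m_0$ is odd, add a regime with $A=0$, $B=0$ and the same cost, which is never entered and jumps to regime $0$ at rate one. These additions preserve (H1), (H2) and the height bound. They do not change the values or the optimal pairs that start from $\bfe$ in one of the original regimes. So Theorem \ref{example}(ii) still applies.

We have $G\ge m_0/3$ and $n\le3L+4\le\frac{13}2(L-1)$. Hence $\ell\ge nm_0/20$. For large $H_0$ we also have $h\ge\max\{h_0,H^{0.99}\}$. Since $\ell\ge2$, \eqref{sizeT} gives
\[
\frac{\log\cT}{\log H}\ge0.99\cdot1.06^\ell\ge1.05^\ell\ge2^{nm_0/300}.\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:con}

For scalar controls, Theorem \ref{sharp} identifies the worst case of the exponent in the turnpike estimate of \cite{MWY}, up to the constant in the top exponent. Under stabilizability and positive definiteness alone, no singly exponential guarantee is possible, even with two regimes. Adding controls that do not act on the state gives the same order for each fixed $m$, with $c_0$ depending on $m$.

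We have not optimized the constants, and the threshold $H_0$ given by the proof is large. Two questions remain open. The first is the dependence on a growing number of controls, where Proposition \ref{upper} allows a top exponent of order $m_0m(n+m)$ and our examples give $m_0n$. The second is whether the product $nm_0$ is attained when the number of regimes is large and every transition rate must be positive.

\end{document}
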